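# Sharp subsequence conditions on the resolvent parameters for the split variational inclusion problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chuang's strong convergence theorems for a Halpern-Mann type algorithm and a regularized algorithm for the split variational inclusion problem require the resolvent parameters to stay away from zero. We ask along which subsequences $\{n_k\}$ it is enough to require this, when the remaining parameters are arbitrary positive numbers. For nonincreasing anchoring weights, we give a necessary and sufficient condition. If, in addition, the weights have order $n^{-s}$ with $0<s\le1$ and the gaps $n_{k+1}-n_k$ are nondecreasing, the condition is $n_{k+1}-n_k=o(n_k^{s/2}\log n_k)$. Under the same assumptions, the exact threshold rises to $o(n_k^{2s/3})$ for a constant stepsize. It rises to $o(n_k^s)$ in finite dimensions and for split optimization with real-valued convex functions. All the counterexamples are affine.

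**MSC:** 47H05; 47H09; 47J25

**Keywords:** split variational inclusion problem; resolvent mapping; Halpern iteration; Kobayashi inequality; counterexample

## 1 Introduction

In 1994, Censor and Elfving [1] posed the split feasibility problem, which asks for a point of one closed convex set whose image under a linear operator lies in another. In 2002, Byrne [2] proposed the CQ algorithm for it. Moudafi [3] and Byrne, Censor, Gibali and Reich [4] later replaced the two sets by zero sets of monotone mappings. Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i$ be maximal monotone on $H_i$. The resulting problem is

$$\text{(SFVIP)}\quad\text{Find }x\in H_1\text{ such that }0\in B_1x\text{ and }0\in B_2(Ax).$$

We always assume that its solution set $\Omega$ is nonempty. The subdifferentials of lower semicontinuous convex functions $f:H_1\to\mathbb R$ and $g:H_2\to\mathbb R$ give the special case

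$$\text{(SFOP)}\quad\text{Find }x\in\arg\min f\text{ such that }Ax\in\arg\min g.$$

The algorithms of [3, 4] use resolvents $J^B_\beta=(I+\beta B)^{-1}$ with a fixed parameter and a fixed stepsize. In 2013, Chuang [5] allowed both to vary, in the iterations

$$x_{n+1}=a_nu+b_nx_n+c_nJ^{B_1}_{\beta_n}\big[x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\big],\tag{HM}$$

$$x_{n+1}=J^{B_1}_{\beta_n}\big[(1-a_n\rho_n)x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\big].\tag{RM}$$

In (HM) the coefficients are nonnegative and $a_n+b_n+c_n=1$. For (RM) we put $u=0$ and $c_n=1$. Our standing assumptions are $\beta_n>0$ and

$$0<a_n<1,\qquad a_n\to0,\qquad\sum a_n=\infty,\qquad\inf c_n>0,\tag{1.1}$$

$$0<\inf\rho_n\le\sup\rho_n<\infty,\qquad\|A\|^2\sup\rho_n<2.\tag{1.2}$$

Under hypotheses that imply these for large $n$, together with $\liminf\beta_n>0$, Chuang proved that $x_n\to P_\Omega u$. He also allowed summable errors in (HM). We omit them, since estimate (3.28) of [5] shows that they do not change the limiting behaviour, whatever the $\beta_n$ are.

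A positive lower bound on the resolvent parameters is also assumed in later work such as [6]. The closest result known to us that weakens it is due to Sulaver [7], for a related viscosity iteration with an equilibrium resolvent. In our notation, it gives strong convergence if, for each $\delta>0$, the sum of $a_n$ over the indices with $a_n\ge\delta\beta_n^2$ is finite. A planar example in [7] shows that the exponent 2 is sharp. Such a condition still constrains nearly every $\beta_n$.

In this paper, we fix an infinite set $S=\{n_1<n_2<\cdots\}$ and assume only that

$$\liminf_{k\to\infty}\beta_{n_k}>0.\tag{1.3}$$

Fix one of the two algorithms and the sequences $\{a_n\},\{c_n\}$. We call $S$ *admissible* if (1.2) and (1.3) imply $x_n\to P_\Omega u$ for every problem (SFVIP), every $x_1$ and, in (HM), every $u$. For nonincreasing $\{a_n\}$ we determine all admissible sets (Corollary 3.1).

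Suppose also that $a_n\asymp n^{-s}$ with $0<s\le1$, and that $N_k=n_{k+1}-n_k$ is nondecreasing. Our results then take the following form for both algorithms.

| Class considered | $S$ is admissible if and only if |
|---|---|
| All problems, all stepsizes (1.2) | $N_k=o(n_k^{s/2}\log n_k)$ |
| All problems, constant stepsize | $N_k=o(n_k^{2s/3})$ |
| $\dim H_1<\infty$, or (SFOP) | $N_k=o(n_k^{s})$ |

For example, let $a_n=1/(n+1)$. A lower bound on $\beta_n$ along the squares always suffices. A lower bound along the cubes suffices in every finite dimension, but not in $l^2$, even with a constant stepsize.

Several earlier ideas are relevant. Growing gaps in the control of a product of firmly nonexpansive mappings were considered by Tseng [8]. The comparison of displacement with the sum of squared steps appears, for projections, in Kirchheim, Kopecká and Müller [9]. Moving a vector along an orthonormal sequence by almost lossless quarter turns is the device of Hundal [10] and of Kopecká and Paszkiewicz [11]. Lemma 4.1 adapts Kobayashi's inequality [12]; see [13] for a forward-backward version.

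## 2 Preliminaries

Intervals are intervals of positive integers. The letters $C,c$ denote positive constants that may change from line to line and do not depend on the running indices. For $E\subseteq\mathbb N$, put $a(E)=\sum_{n\in E}a_n$. The *gaps* of $S$ and their weights are

$$G_k=[n_k,n_{k+1}),\qquad\mu_k=a(G_k).$$

Finite intervals $W_j$ are called *windows* if $\min W_j\to\infty$ and $\sup_ja(W_j)<\infty$. A set $E$ is *negligible* if $a(E\cap W_j)\to0$ for every sequence of windows. Sets with $a(E)<\infty$ are negligible. For $a_n=1/(n+1)$, the negligible sets are those of density zero.

For a bounded positive sequence $\{\psi_k\}$, we write $\mu_k\prec\psi_k$ if

$$E_\delta=\bigcup\{G_k:\mu_k\ge\delta\psi_k\}\quad\text{is negligible for each }\delta>0.$$

This holds if $\mu_k=o(\psi_k)$. It implies $\mu_k\to0$. Indeed, all gaps with $\mu_k\ge\varepsilon$ lie in one $E_\delta$, and each contains an interval with weight in $[\varepsilon,\varepsilon+1]$.

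If $a_n\asymp n^{-s}$ with $0<s\le1$, then

$$\mu_k\le CN_kn_k^{-s},\qquad\text{and}\qquad\mu_k\asymp N_kn_k^{-s}\ \text{ whenever }\mu_k\to0.\tag{2.1}$$

For the second assertion, note that $a([n,2n))\ge c$, so $\mu_k\to0$ forces $N_k\le n_k$ for large $k$.

**Lemma 2.1** [14; 5, Lemma 2.6] *Let $B$ be maximal monotone and $\beta>0$.*

(i) *$J^B_\beta$ is nonexpansive, and its fixed point set is the closed convex set $B^{-1}(0)$.*

(ii) *If $q_j\in Bw_j$, $w_j\rightharpoonup w$ and $q_j\to0$, then $0\in Bw$.*

(iii) *$I-\rho A^*(I-J^{B_2}_\beta)A$ is nonexpansive if $\rho>0$ and $\rho\|A\|^2<2$.*

We treat the two algorithms together. Put $\alpha_n=a_n$, $\chi=0$ for (HM), and $\alpha_n=a_n\rho_n$, $\chi=1$ for (RM). With the product space $H_1\times H_2$, define

$$B=B_1\times B_2,\qquad Lx=(x,Ax),\qquad R_n(p,p')=(p,\rho_np').$$

Then $B$ is maximal monotone, each $R_nB$ is monotone, and $\Omega=\{x:0\in BLx\}$.

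Let $y_n$ and $y_n'$ be the values of the resolvents of $B_1$ and $B_2$ at step $n$. Write their arguments as $y_n+\beta_np_n$ and $y_n'+\beta_np_n'$. Put

$$w_n=(y_n,y_n'),\qquad q_n=(p_n,p_n')\in Bw_n,\qquad v_n=L^*R_nq_n,\qquad\tau_n=c_n\beta_n.$$

Then $y_n=x_n-\beta_nv_n-\chi\alpha_nx_n$, $\ y_n'=Ax_n-\beta_np_n'$, and

$$x_{n+1}=x_n-\tau_nv_n+\alpha_n(u-x_n).\tag{2.2}$$

Let $\bar x=P_\Omega u$, so that

$$\langle u-\bar x,z-\bar x\rangle\le0\quad\text{for all }z\in\Omega.\tag{2.3}$$

Finally, define

$$h_n=\langle u-\bar x,x_n-\bar x\rangle,\qquad V_\varepsilon=\{n:h_n\ge\varepsilon\},$$

$$\ell_n=\beta_n\|q_n\|+a_n,\qquad\Delta_n=\langle R_nq_n,w_n-L\bar x\rangle\ge0,\qquad D_k=\sum_{n\in G_k}(\ell_n^2+\beta_n\Delta_n).$$

By the definition of $D_k$ and the Cauchy-Schwarz inequality,

$$\ell_n\le\sqrt{D_k}\quad(n\in G_k),\qquad\sum_{n\in G_k}\ell_n\le\sqrt{N_kD_k}.\tag{2.4}$$

**Lemma 2.2** *For all large $n$ and all $z\in\Omega$,*

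$$\|x_{n+1}-z\|\le(1-\alpha_n)\|x_n-z\|+\alpha_n\|u-z\|.\tag{2.5}$$

*The sequences $\{x_n\}$ and $\{w_n\}$ are bounded, and for all $n$,*

$$\|w_n-Lx_n\|+\|x_{n+1}-x_n\|\le C\ell_n,\tag{2.6}$$

$$\|x_{n+1}-\bar x\|^2\le(1-2\alpha_n)\|x_n-\bar x\|^2+2\alpha_nh_n-c(\ell_n^2+\beta_n\Delta_n)+Ca_n^2.\tag{2.7}$$

*Proof* For (HM), (2.5) follows from Lemma 2.1. For (RM), factor $1-\alpha_n$ out of the bracket and apply Lemma 2.1(iii) with $\rho=\rho_n/(1-\alpha_n)$, which is allowed for large $n$. Thus $\{x_n\}$ is bounded, and the formulas for $y_n,y_n',x_{n+1}$ give (2.6).

Drop the index $n$ and put $d=x-\bar x$. We have

$$\Delta=\langle v,d\rangle-\beta\langle p,v\rangle-\rho\beta\|p'\|^2-\chi\alpha\langle p,x\rangle.$$

Since $v-p=\rho A^*p'$, it follows from (1.2) that

$$\begin{aligned}2\beta\langle v,d\rangle-\beta^2\|v\|^2&=2\beta\Delta+\beta^2\big(\|p\|^2+2\rho\|p'\|^2-\rho^2\|A^*p'\|^2\big)+2\chi\alpha\beta\langle p,x\rangle\\&\ge2\beta\Delta+c\beta^2\|q\|^2-Ca\beta\|q\|.\end{aligned}$$

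As $c_n\le1$, we also have $\|d-\tau v\|^2\le\|d\|^2-c_n(2\beta\langle v,d\rangle-\beta^2\|v\|^2)$. Now expand $\|d-\tau v+\alpha(u-x)\|^2$, use $\langle u-x,d\rangle=h-\|d\|^2$, and absorb the terms $Ca\beta\|q\|$ by Young's inequality. This gives (2.7). In particular $\{\ell_n\}$ is bounded, and hence so is $\{w_n\}$. □

The next lemma reduces convergence to a lower bound for $D_k$ on the gaps that meet $V_\varepsilon$.

**Lemma 2.3** (i) *If every $V_\varepsilon$, $\varepsilon>0$, is negligible, then $x_n\to\bar x$. In particular, $x_n\rightharpoonup\bar x$ implies $x_n\to\bar x$.*

(ii) *Let $\mu_k\prec\psi_k$. Suppose that for each $\varepsilon>0$ there is $c>0$ such that $D_k\ge c\psi_k$ for all large $k$ with $G_k\cap V_\varepsilon\ne\emptyset$. Then $x_n\to\bar x$.*

*Proof* (i) Fix $\varepsilon,K>0$. For large $n$, let $W_n=[m,n)$ be the shortest such interval with $\sum_{i\in W_n}\alpha_i\ge K$. These intervals are windows. Iterating (2.7) gives

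$$\|x_n-\bar x\|^2\le Ce^{-2K}+\varepsilon+Ca(V_\varepsilon\cap W_n)+C\sum_{i\in W_n}a_i^2.$$

Let $n\to\infty$, and then $K\to\infty$ and $\varepsilon\to0$. If $x_n\rightharpoonup\bar x$, each $V_\varepsilon$ is finite.

(ii) Let $W_j$ be windows. Since $\mu_k\to0$, we may enlarge them to unions of gaps. Summing (2.7) shows that $\sum_{G_k\subseteq W_j}D_k\le C$. For each $\delta>0$ and large $j$,

$$a(V_\varepsilon\cap W_j)\le a(E_\delta\cap W_j)+\frac\delta c\sum_{G_k\subseteq W_j}D_k\le o(1)+C\delta,$$

where $C$ does not depend on $\delta$. Hence (i) applies. □

**Lemma 2.4** (i) *For each $\varepsilon>0$ there is $r>0$ such that*

$$r\le C\|x_\nu-x_m\|+C\ell_m+\|q_m\|\qquad(\nu\in V_\varepsilon,\ m\in\mathbb N).\tag{2.8}$$

(ii) *For $m\le n$ in $G_k$,*

$$\|x_n-x_m\|^2\le C\sum_{i=m}^{n-1}\big(\tau_i\|q_m\|+\sqrt{D_k}\,\ell_i+a_i\big).\tag{2.9}$$

*Proof* (i) Otherwise, by (2.6), there are $\nu_j\in V_\varepsilon$ and $m_j$ with $Lx_{\nu_j}-w_{m_j}\to0$ and $q_{m_j}\to0$. By Lemma 2.1(ii), a weak cluster point of $\{x_{\nu_j}\}$ lies in $\Omega$. This contradicts (2.3).

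(ii) By (2.2), (2.4) and (2.6),

$$\begin{aligned}\|x_{i+1}-x_m\|^2-\|x_i-x_m\|^2&\le2\langle x_{i+1}-x_i,x_{i+1}-x_m\rangle\\&\le-2\tau_i\langle R_iq_i,w_i-w_m\rangle+C\sqrt{D_k}\,\ell_i+Ca_i.\end{aligned}$$

Monotonicity gives $\langle R_iq_i,w_i-w_m\rangle\ge\langle R_iq_m,w_i-w_m\rangle\ge-C\|q_m\|$. Sum over $i$. □

All our counterexamples have the following form. Let $e_0\in H_1$ be a unit vector. Let $K_1,K_2$ be linear maximal monotone operators such that $K_1x=0$ and $K_2Ax=0$ together force $x=0$.

- For (HM), take $B_i=K_i$ and $u=e_0$. Then $\bar x=0$.
- For (RM), take $B_1=K_1(\cdot+e_0)$ and $B_2=K_2(\cdot+Ae_0)$. Then $\bar x=-e_0$.

We call this the *problem associated with* $(K_1,K_2,A)$. In both cases $d_n=x_n-\bar x$ satisfies

$$d_{n+1}=U_nd_n+\alpha_nQ_n(e_0-d_n),\tag{2.10}$$

where $Q_n=I$ for (HM), $Q_n=J^{K_1}_{\beta_n}$ for (RM), and

$$U_n=(1-c_n)I+c_nJ^{K_1}_{\beta_n}\big[I-\rho_nA^*(I-J^{K_2}_{\beta_n})A\big].$$

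Given unit vectors $z_n$, define the *defect* of step $n$ by

$$\omega_n=\|U_n^*z_{n+1}-z_n\|+\|Q_n^*z_{n+1}-z_{n+1}\|^2.$$

**Lemma 2.5** *Suppose there are windows $W_j$ and unit vectors $z_n$ such that*

$$\sup_j\sum_{n\in W_j}\omega_n<\infty,\qquad\liminf_{j\to\infty}\sum_{n\in W_j}\alpha_n\langle e_0,z_{n+1}\rangle>0.$$

*Then, for every $x_1$, the sequence $\{x_n\}$ does not converge weakly to $\bar x$.*

*Proof* Otherwise $d_n\to0$ by Lemma 2.3(i). By (2.10),

$$\langle d_{n+1},z_{n+1}\rangle-\langle d_n,z_n\rangle\ge\alpha_n\langle e_0,z_{n+1}\rangle-\alpha_n\sqrt{\omega_n}-(\omega_n+\alpha_n)\|d_n\|.$$

Sum over $W_j$. The left side telescopes and tends to zero, and so does the sum of the last terms. Also $\sum_{W_j}\alpha_n\sqrt{\omega_n}\to0$ by the Cauchy-Schwarz inequality, since $\sum_{W_j}\alpha_n^2\to0$. This contradicts the second hypothesis. □

For bounded $K_1,K_2$, call a step *idle* if $\beta_n=a_n$ and $z_n=z_{n+1}=e_0$. Since $\|I-J_\beta^{K_i}\|\le\beta\|K_i\|$, an idle step has defect at most $Ca_n$.

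**Lemma 2.6** *Let $K_1,K_2$ be bounded, and suppose that $\mu_k\not\to0$. Put $\beta_n=1$ on $S$ and $\beta_n=a_n$ elsewhere. Then, for every $x_1$, the sequence $\{x_n\}$ does not converge weakly to $\bar x$.*

*Proof* There are windows disjoint from $S$ whose weights are bounded away from zero. Apply Lemma 2.5 with $z_n=e_0$. □

## 3 Halpern-Mann type and regularized algorithms with variable stepsizes

Throughout this section,

$$\psi(N)=\frac{\log^2(N+1)}{N}.$$

**Theorem 3.1** *Let $\{x_n\}$ be generated by (HM) or (RM) under (1.1) and (1.2). Put $\gamma_k=\min\{1,\beta_{n_k}\}$, and assume that*

$$\mu_k\prec\frac{\log^2(1+\gamma_k\sqrt{N_k})}{N_k}.\tag{3.1}$$

*Then $x_n\to P_\Omega u$. In particular, $S$ is admissible if $\mu_k\prec\psi(N_k)$.*

*Proof* The right side of (3.1) is at most 1, so $\mu_k\to0$. We verify the hypothesis of Lemma 2.3(ii). Fix $\varepsilon>0$, and let $\kappa\in(0,1)$ be a small constant. Take $k$ so large that $\mu_k\le\kappa$, and let $\nu\in G_k\cap V_\varepsilon$.

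Case 1: $D_k\sqrt{N_k}>\kappa$. The required bound follows from $\log^2(1+\sqrt N)\le C\sqrt N$.

Case 2: $D_k\sqrt{N_k}\le\kappa$. Put $\Gamma_m=1+\sum_{i=m}^{\nu}\beta_i$ for $n_k\le m\le\nu+1$. By (2.4), (2.8) and (2.9),

$$r\le C\sqrt{\|q_m\|\Gamma_m}+C\sqrt\kappa+\|q_m\|\qquad(n_k\le m\le\nu).$$

For small $\kappa$, this gives $\|q_m\|\Gamma_m\ge r_0$, where $r_0>0$ does not depend on $\kappa$. Decreasing $\kappa$ if necessary, we obtain

$$\frac{\beta_m}{\Gamma_m}\le\frac{\ell_m}{r_0}\le\frac{\sqrt{D_k}}{r_0}\le\frac12.\tag{3.2}$$

Hence $\log\Gamma_m-\log\Gamma_{m+1}=-\log(1-\beta_m/\Gamma_m)\le2\ell_m/r_0$. Put $t=\sqrt{N_kD_k}/r_0$. Summing over $m$ and using (2.4) gives $\Gamma_{n_k}\le e^{2t}$. By (3.2) with $m=n_k$,

$$\beta_{n_k}\sqrt{N_k}\le te^{2t}\le e^{3t}-1.$$

Thus $D_k\ge(r_0/3)^2\log^2(1+\gamma_k\sqrt{N_k})/N_k$, and Lemma 2.3(ii) applies.

Finally, (1.3) gives $\gamma_k\ge\gamma$ for some $\gamma\in(0,1]$, and $\log(1+\gamma\sqrt N)\ge\frac\gamma2\log(N+1)$. This proves the last assertion. □

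**Remark 3.1** For $S=\mathbb N$, condition (3.1) says that each set $\{n:a_n\ge\delta\beta_n^2\}$ is negligible. So Theorem 3.1 includes the analogue of the quadratic condition of [7] for (HM) and (RM).

We now show that $\psi$ is exact, including the logarithm. Let $H_1=H_2=l^2$, with orthonormal basis $e_0,e_1,\dots$, and let $A=I$. Define compact skew-adjoint operators $X,Y$ by $Ye_0=0$ and, for $j\ge0$,

$$Xe_{2j}=2^{-j}e_{2j+1},\qquad Xe_{2j+1}=-2^{-j}e_{2j},$$

$$Ye_{2j+1}=2^{-j}e_{2j+2},\qquad Ye_{2j+2}=-2^{-j}e_{2j+1}.$$

Fix any two distinct numbers $\rho',\rho''\in(0,2)$, and define $K_1,K_2$ by

$$K_1+\rho'K_2=-X,\qquad K_1+\rho''K_2=-Y.\tag{3.3}$$

These operators are compact and skew-adjoint, and hence maximal monotone. Their common kernel is $\{0\}$, because $X$ is injective.

**Lemma 3.1** *There is $M_0$ with the following property. Let $M,M'\ge M_0$ be integers, and let $W=[m_1,m_2)$ have at least $M+M'$ elements. Then one can choose $\rho_n\in\{\rho',\rho''\}$ and $\beta_n>0$ for $n\in W$, and unit vectors $z_{m_1},\dots,z_{m_2}$, so that:*

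(i) *$z_{m_1}=z_{m_2}=e_0$, and $\langle e_0,z_n\rangle\ge0$ throughout;*

(ii) *$\beta_n\ge1/10$, except possibly at the first $M$ and the last $M'$ indices of $W$;*

(iii) *$\sum_{n\in W}\omega_n\le C\big(\psi(M)+\psi(M')+a(W)\big)$.*

*Proof* Let $z$ be a unit vector in $\operatorname{span}\{e_{2j},e_{2j+1},e_{2j+2}\}$. Any one of $X,Y,K_1,K_2$ maps $z$ to a vector of norm at most $C2^{-j}$. Any product of two of them maps $z$ to a vector of norm at most $C4^{-j}$. The adjoint $J^*=(I-\beta K_i)^{-1}$ of a resolvent has norm at most 1 and satisfies

$$J^*=I+\beta J^*K_i=I+\beta K_i+\beta^2J^*K_i^2.$$

Put $Z=X$ if $\rho_n=\rho'$, and $Z=Y$ if $\rho_n=\rho''$. By (3.3), uniformly in $j$ and $\beta_n>0$,

$$U_n^*z=z-\tau_nZz+O(\beta_n^24^{-j})=\exp(-\tau_nZ)z+O(\beta_n^24^{-j}),\qquad\|Q_n^*z-z\|\le C\beta_n2^{-j}.\tag{3.4}$$

A *quarter turn of level $j$ and length $m$* consists of $m$ consecutive steps with the same $Z$ and

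$$\beta_n=\frac{\pi2^j}{2mc_n}\ge\frac{2^j}m,\qquad z_{n+1}=\exp(\tau_nZ)z_n.$$

We use the following two pairs of quarter turns, called the descent and the ascent at level $j$:

$$e_{2j}\xrightarrow{X}e_{2j+1}\xrightarrow{Y}e_{2j+2},\qquad e_{2j+2}\xrightarrow{Y}-e_{2j+1}\xrightarrow{X}e_{2j}.$$

Along each of these quarter turns $\langle e_0,z_n\rangle\ge0$, and by (3.4) the total defect is at most $C/m$.

Put $P=\lfloor M/(20\log_2M)\rfloor$, and define $P'$ from $M'$ in the same way. Choose $M_0$ so that $P,P'\ge2$. Descend through the levels $0,\dots,j_*-1$ using quarter turns of length $P+2^j$. Then ascend through the same levels in reverse order using length $P'+2^j$. This takes

$$\sum_{j<j_*}(2P+2P'+4\cdot2^j)$$

steps. Let $j_*\ge1$ be the largest integer for which this number is at most $|W|$.

Fewer than $2P+2P'+4\cdot2^{j_*}$ steps remain. Use at most $2P$ of them as idle steps at the start, and at most $2P'$ as idle steps at the end. Use the rest, at most $8\cdot2^{j_*-1}$, to lengthen the last descending quarter turn. This fills $W$ and gives (i).

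A descending quarter turn with $2^j\ge P$ has length at most $10\cdot2^j$, so $\beta_n\ge1/10$ along it. The other descending quarter turns and the initial idle steps form an initial segment of length at most

$$2P+4P(\log_2P+1)+8P\le18P\log_2M\le M.$$

The ascent is treated in the same way, which proves (ii). Assertion (iii) follows from

$$\sum_{j\ge0}\frac1{P+2^j}\le\frac{C\log P}P\le C\psi(M)$$

and the corresponding bound for $P'$. □

**Theorem 3.2** *Assume (1.1), let $\{a_n\}$ be nonincreasing, and suppose that $\mu_k\prec\psi(N_k)$ fails. Consider (HM) or (RM) for the problem associated with (3.3). There are $\rho_n\in\{\rho',\rho''\}$ and $\beta_n>0$, with $\beta_n\ge1/10$ on $S$, such that for every $x_1$ the sequence $\{x_n\}$ does not converge weakly to the unique solution.*

*Proof* By Lemma 2.6, we may assume that $\mu_k\to0$. Choose $\delta>0$ such that $E_\delta$ is not negligible, and put

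$$\mathcal K=\{k:\mu_k\ge\delta\psi(N_k)\},\qquad M_k=\Big\lfloor\frac{\mu_k}{4a_{n_k}}\Big\rfloor\le\frac{N_k}4.$$

Since $\mu_k\to0$, we have $N_k\to\infty$ along $\mathcal K$.

Call $k$ *steep* if $a_{n_{k+1}}<a_{n_k}/2$. Along the steep indices, $a_{n_k}$ decreases geometrically. So the steep gaps with $\mu_k\le a_{n_k}^{1/4}$ have finite total weight, and we remove their indices from $\mathcal K$. For the remaining $k\in\mathcal K$ there are two cases.

- If $k$ is not steep, then $M_k\ge N_k/8-1$.
- If $k$ is steep, then $M_k\ge\mu_k^{-3}/4-1$.

In both cases $M_k\to\infty$. For large $k$, we have $\psi(M_k-1)\le C\psi(N_k)$ in the first case, and $\psi(M_k-1)\le CM_k^{-1/3}$ in the second. After removing finitely many more indices, we therefore have

$$M_k>M_0,\qquad\psi(M_k-1)\le C\mu_k\qquad(k\in\mathcal K).\tag{3.5}$$

The set $E=\bigcup_{k\in\mathcal K}G_k$ is still not negligible.

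For $k\in\mathcal K$, let $G_k^\circ$ be $G_k$ without its first $M_k$ and last $M_k$ indices. Then

$$a(G_k^\circ)\ge\mu_k-2M_ka_{n_k}\ge\mu_k/2.\tag{3.6}$$

Make all steps in these sets idle. For consecutive $k<k'$ in $\mathcal K$, fill the interval between $G_k^\circ$ and $G_{k'}^\circ$ by Lemma 3.1, with $M=M_k-1$ and $M'=M_{k'}-1$. The exceptional indices in Lemma 3.1(ii) then lie outside $S$. Before the first $G_k^\circ$, take $\beta_n=1$ and $\rho_n=\rho'$. Thus $\beta_n\ge1/10$ on $S$.

Choose windows $W_j'$ with $a(E\cap W_j')\ge c$. Let $W_j$ be the smallest interval containing every $G_k^\circ$ with $k\in\mathcal K$ and $G_k\cap W_j'\ne\emptyset$. Since $\mu_k\to0$, the $W_j$ are windows. By Lemma 3.1, (3.5) and (3.6),

$$\sum_{n\in W_j}\omega_n\le Ca(W_j),\qquad\sum_{n\in W_j}\alpha_n\langle e_0,z_{n+1}\rangle\ge c\,a(E\cap W_j').$$

The conclusion follows from Lemma 2.5. □

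The operators (3.3) depend neither on $S$ nor on the weights. The stepsizes $\rho',\rho''$ can be arbitrarily close to each other, and can be taken in the ranges used in [5]. Combining the two theorems gives our main result.

**Corollary 3.1** *Assume (1.1), and let $\{a_n\}$ be nonincreasing. An infinite set $S$ is admissible for (HM), or for (RM), if and only if*

$$\mu_k\prec\frac{\log^2(N_k+1)}{N_k}.$$

**Corollary 3.2** *Assume in addition that $a_n\asymp n^{-s}$ with $0<s\le1$, and that $\{N_k\}$ is nondecreasing. Then $S$ is admissible if and only if $N_k=o(n_k^{s/2}\log n_k)$.*

*Proof* The function $\varphi(N)=N/\log(N+1)$ is increasing, and for each $\delta>0$,

$$\varphi(\delta n^{s/2}\log n)\sim(2\delta/s)\,n^{s/2}.$$

If $N_k=o(n_k^{s/2}\log n_k)$, then (2.1) gives $\mu_k/\psi(N_k)\le Cn_k^{-s}\varphi(N_k)^2\to0$.

Conversely, let $S$ be admissible, so that $\mu_k\to0$. Suppose that $N_k\ge\delta n_k^{s/2}\log n_k$ for infinitely many $k$. For such $k$, each gap $G_i$ meeting $[n_k,n_k+n_k^s)$ has $n_i\le2n_k$ and $N_i\ge N_k$. By (2.1), $\mu_i\ge c\psi(N_i)$ for these gaps. The intervals $[n_k,n_k+n_k^s)$ are windows with weights bounded away from zero. This contradicts Corollary 3.1. □

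## 4 Constant stepsize for (SFVIP)

The preceding example switches between two stepsizes. When the stepsize is constant, all the vectors $R_nq_n$ come from one monotone mapping, so any two steps can be compared.

**Lemma 4.1** *Let $\rho_n$ be constant and $m_0\in G_k$. For $n\ge m_0$, put*

$$t_n=\sum_{i=m_0}^{n-1}\tau_i,\qquad t_n'=\sum_{i=m_0}^{n-1}\tau_i^2,\qquad\sigma_n=\sum_{i=m_0}^{n-1}\big(\sqrt{D_k}\,\ell_i+a_i\big),$$

*and let $\Phi(m,n)=(t_m-t_n)^2+t_m'+t_n'$. There is a constant $K$, independent of $k$ and $m_0$, such that for all $m,n\ge m_0$ in $G_k$,*

$$\|x_m-x_n\|^2\le K\|q_{m_0}\|\sqrt{\Phi(m,n)}+K(\sigma_m+\sigma_n).\tag{4.1}$$

*Proof* We use induction on $m+n$. If one index equals $m_0$, then (4.1) follows from (2.9). Let $m,n\ge m_0$ with $m+1,n+1\in G_k$, and put $\zeta=x_{m+1}-x_{n+1}$. By (2.2),

$$\|\zeta\|^2\le\|x_m-x_{n+1}\|^2-2\tau_m\langle v_m,\zeta\rangle+Ca_m,$$

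$$\|\zeta\|^2\le\|x_{m+1}-x_n\|^2+2\tau_n\langle v_n,\zeta\rangle+Ca_n.$$

We have $R_m=R_n$, and $\|L\zeta-(w_m-w_n)\|\le C\sqrt{D_k}$ by (2.6). Monotonicity therefore gives

$$\langle v_m-v_n,\zeta\rangle\ge-C\sqrt{D_k}\,(\|q_m\|+\|q_n\|).$$

Let $\lambda=\tau_n/(\tau_m+\tau_n)$, so that $\lambda\tau_m=(1-\lambda)\tau_n$. Combining the three inequalities, we get

$$\|\zeta\|^2\le\lambda\big[\|x_m-x_{n+1}\|^2+C(\sigma_{m+1}-\sigma_m)\big]+(1-\lambda)\big[\|x_{m+1}-x_n\|^2+C(\sigma_{n+1}-\sigma_n)\big].$$

Direct expansion shows that

$$\lambda\Phi(m,n+1)+(1-\lambda)\Phi(m+1,n)=\Phi(m+1,n+1).$$

For $K\ge C$, the induction hypothesis and the concavity of the square root now give (4.1) at $(m+1,n+1)$. □

**Theorem 4.1** *Let $\{x_n\}$ be generated by (HM) or (RM) under (1.1)-(1.3), with a constant stepsize. If $\mu_k\prec N_k^{-1/2}$, then $x_n\to P_\Omega u$.*

*Proof* Fix $\varepsilon>0$. Since $\mu_k\to0$, by Lemma 2.3(ii) it suffices to show that, for a small enough $\kappa\in(0,1)$, the conditions

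$$\nu\in G_k\cap V_\varepsilon,\qquad D_k\sqrt{N_k}\le\kappa,\qquad\mu_k\le\kappa$$

are incompatible. Suppose that they hold. The constants below do not depend on $\kappa$.

Choose $m_0\in[n_k,\nu]$ for which $\|q_{m_0}\|$ is smallest. By (1.3) and this minimality,

$$\|q_{m_0}\|\le\|q_{n_k}\|\le C\sqrt{D_k},\qquad\|q_{m_0}\|^2t_\nu'\le\sum_{i=m_0}^{\nu-1}\tau_i^2\|q_i\|^2\le D_k.\tag{4.2}$$

Let $r$ be as in (2.8). For small $\kappa$, there is a last index $m\in[m_0,\nu]$ with $\|q_m\|\le r/2$. Since $\ell_m\le\sqrt\kappa$, it follows from (2.8) and (2.6) that $m<\nu$ and $\|x_\nu-x_{m+1}\|\ge c$, again for small $\kappa$.

For $m<i\le\nu$ we have $\tau_i\le2\ell_i/r$. Hence $t_\nu-t_{m+1}\le C\sqrt{N_kD_k}$ by (2.4). Now (4.1) and (4.2) give

$$c^2\le\|x_\nu-x_{m+1}\|^2\le C\big(D_k\sqrt{N_k}+\sqrt{D_k}+\mu_k\big)\le C\sqrt\kappa.$$

This is impossible for small $\kappa$. □

The matching example uses a single unbounded operator. Different orders of magnitude of $\beta_n$ select different planes of rotation.

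**Theorem 4.2** *Assume (1.1), with $a_n\asymp n^{-s}$ and $0<s\le1$. Let $\{N_k\}$ be nondecreasing with $\limsup N_kn_k^{-2s/3}>0$, and let $\rho_n\equiv\rho\in(0,2)$. For each of (HM) and (RM), there are a compact operator $A$ on $l^2$ with $\|A\|\le1$, a skew-adjoint operator $K_2$, and parameters $\beta_n>0$ equal to $1$ on $S$, with the following property. For the problem associated with $(0,K_2,A)$ and every $x_1$, the sequence $\{x_n\}$ does not converge weakly to the unique solution.*

*Proof* Choose $\delta>0$ such that $N_k\ge\delta n_k^{2s/3}$ infinitely often. Among these $n_k$, choose $m_1<m_2<\cdots$ so that $\eta_j=m_j^{-s/3}$ satisfies $\eta_1\le1/2$ and $\eta_{j+1}\le\eta_j^3/2$. Then

$$\sum_i\eta_i\le1,\qquad\sum_{i>j}\eta_i\le\eta_j^3.$$

Put $\lambda_1=1$ and $\lambda_j=\lambda_{j-1}\eta_j^{-2}$ for $j\ge2$.

Let $H_1=l^2$ and $H_2=\bigoplus_{i\ge1}\mathbb R^2\cong l^2$. With $\Theta(\xi,\xi')=(\xi',-\xi)$, define

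$$Ax=\big(\sqrt{\eta_i}\,(\langle x,e_0\rangle,\langle x,e_i\rangle)\big)_{i\ge1},\qquad K_2=\bigoplus_{i\ge1}\lambda_i\Theta,$$

where $K_2$ has its natural domain. The operator $A$ is compact and injective, with $\|A\|\le1$. The operator $K_2$ is injective and skew-adjoint, and hence maximal monotone.

Let $\Pi_i$ be the projection onto $\operatorname{span}\{e_0,e_i\}$. Define $Z_i$ by $Z_ie_0=e_i$, $Z_ie_i=-e_0$, and $Z_i=0$ on the orthogonal complement of that plane. Then $Q_n=I$ and $U_n=I-c_n\rho F_{\beta_n}$, where

$$F_\beta=A^*(I-J_\beta^{K_2})A=\sum_{i\ge1}\eta_i\,\frac{\beta^2\lambda_i^2\Pi_i-\beta\lambda_iZ_i}{1+\beta^2\lambda_i^2}.$$

The $i$th term has norm at most $\eta_i\min\{1,\beta\lambda_i\}$. Fix a large $j$, and write $\eta=\eta_j$ and $t=\beta\lambda_j$. Estimating the terms $i<j$, $i=j$ and $i>j$ in turn gives

$$\|F_\beta+\eta tZ_j\|\le t\eta^2+2\eta t^2+\eta^3\qquad(0<t\le1).\tag{4.3}$$

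The intervals $W_j=[m_j,m_j+\eta^{-3})\subseteq[m_j,2m_j)$ are disjoint windows, and $\alpha_n\asymp\eta^3$ on $W_j$. Since $\{N_k\}$ is nondecreasing, the points of $S\cap W_j$ are at least $\delta\eta^{-2}$ apart. So there are at most $1+(\delta\eta)^{-1}$ of them.

Fix a small $\kappa\in(0,\delta/5)$. Put $M=\lceil\kappa\eta^{-2}\rceil$ and $\theta=\pi/(2M)$. We use three kinds of steps. The constants in their defect bounds may depend on $\kappa$.

(a) Take $\beta_n=\theta/(c_n\rho\eta\lambda_j)$ and $z_{n+1}=\exp(\theta Z_j)z_n$. Here $t\le C\eta$, so (4.3) gives $\|U_n-\exp(\theta Z_j)\|\le C\eta^3$. Thus $\omega_n\le C\eta^3$.

(b) Take $\beta_n=1$ and $z_n=z_{n+1}=e_j$. Only the $j$th term of $F_1^*$ acts on $e_j$, so $\omega_n\le2\eta$.

(c) Take $\beta_n=\eta^2/\lambda_j$ and $z_n=z_{n+1}=e_0$. By (4.3), $\omega_n\le C\eta^3$.

Use (b) at each point of $S\cap W_j$. Precede it by $M$ steps of kind (a), which carry $e_0$ to $e_j$. Follow it by $3M$ steps of kind (a), which carry $e_j$ back to $e_0$. These blocks are disjoint for large $j$. Keep the parts of them that lie in $W_j$, and use (c) on the rest of $W_j$. At all indices not covered for any large $j$, put $\beta_n=1$. Then $\beta_n=1$ on $S$, and

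$$\sum_{n\in W_j}\omega_n\le C\eta^3|W_j|+2\eta\big(1+(\delta\eta)^{-1}\big)\le C.$$

For large $j$, the blocks occupy at most the fraction $5\kappa/\delta$ of $W_j$. Hence

$$\sum_{n\in W_j}\alpha_n\langle e_0,z_{n+1}\rangle\ge c'(1-5\kappa/\delta)-5C'\kappa/\delta,$$

where $c',C'$ come from $\alpha_n\asymp\eta^3$ and do not depend on $\kappa$. The right side is positive for small $\kappa$, and Lemma 2.5 applies. □

By (2.1), $N_k=o(n_k^{2s/3})$ implies $\mu_k=o(N_k^{-1/2})$. Theorems 4.1 and 4.2 therefore give the following result.

**Corollary 4.1** *Assume (1.1), let $a_n\asymp n^{-s}$ with $0<s\le1$, and let $\{N_k\}$ be nondecreasing. Then $S$ is admissible for (HM), or for (RM), restricted to constant stepsizes, if and only if $N_k=o(n_k^{2s/3})$.*

We do not claim that the condition of Theorem 4.1 is necessary for irregular gaps or general weights.

## 5 Applications: (SFOP) and finite dimensional (SFVIP)

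For the two classes below, only the weights of the gaps matter. No monotonicity of $\{a_n\}$ or $\{N_k\}$ is needed.

**Theorem 5.1** *Assume (1.1). The set $S$ is admissible for (HM), or for (RM), restricted to problems (SFOP) with real-valued lower semicontinuous convex $f$ and $g$, if and only if $\mu_k\to0$.*

*Proof* For necessity, apply Lemma 2.6 with $H_1=H_2=\mathbb R$, $A=K_1=I$ and $K_2=0$. The associated problem is of type (SFOP).

Let $\mu_k\to0$, and normalize $\min f=\min g=0$. Put $f_n(y,y')=f(y)+\rho_ng(y')$, so that $R_nq_n\in\partial f_n(w_n)$. The subgradient inequality at $L\bar x$ and at $L(2\bar x-u)$ gives

$$\Delta_n\ge f_n(w_n)\ge0,\qquad-\langle v_n,u-\bar x\rangle\le\Delta_n+f_n(L(2\bar x-u))\le\Delta_n+C.$$

By (2.2),

$$h_{n+1}-h_n\le C\beta_n(1+\Delta_n)+Ca_n.\tag{5.1}$$

Fix $\varepsilon>0$. There is $r>0$ with $\Delta_n+\ell_n\ge2r$ on $V_{\varepsilon/2}$. Otherwise, by (2.6) and weak lower semicontinuity, iterates with indices in $V_{\varepsilon/2}$ would have a weak cluster point $z$ with $f(z)=g(Az)=0$. This would contradict (2.3).

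Let $\nu\in G_k\cap V_\varepsilon$, and suppose that $D_k$ is small. Then $\Delta_n\ge r$ on $G_k\cap V_{\varepsilon/2}$. Since $\Delta_{n_k}\le CD_k$ by (1.3), we have $n_k\notin V_{\varepsilon/2}$. Let $m$ be the last index in $[n_k,\nu)$ outside $V_{\varepsilon/2}$. Using (2.6) at $m$ and (5.1) afterwards, we obtain

$$\varepsilon/2\le h_\nu-h_m\le C\ell_m+C\sum_{m<n<\nu}(\beta_n\Delta_n+a_n)\le C\big(\sqrt{D_k}+D_k+\mu_k\big).$$

Hence $D_k\ge c$ for all large $k$ with $G_k\cap V_\varepsilon\ne\emptyset$. Apply Lemma 2.3(ii) with $\psi_k=1$. □

**Theorem 5.2** *Assume (1.1). The set $S$ is admissible for (HM), or for (RM), restricted to problems (SFVIP) with $\dim H_1<\infty$, if and only if $\mu_k\to0$.*

*Proof* Necessity follows from the same one-dimensional example. Let $\mu_k\to0$. Suppose that $D_k\to0$ along a subsequence of gaps containing indices $\nu_k\in V_\varepsilon$. By (1.3) and (2.6), $q_{n_k}\to0$ and $w_{n_k}-Lx_{n_k}\to0$ along it. Passing to a further subsequence, we have $x_{n_k}\to z$, and $z\in\Omega$ by Lemma 2.1(ii). By (2.5),

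$$\|x_{\nu_k}-z\|\le\|x_{n_k}-z\|+C\mu_k\to0.$$

This contradicts (2.3), so Lemma 2.3(ii) applies with $\psi_k=1$. □

**Remark 5.1** If $a_n\asymp n^{-s}$ with $0<s\le1$, then (2.1) shows that $\mu_k\to0$ exactly when $N_k=o(n_k^s)$. In particular, let $a_n=1/(n+1)$, and let the gaps be nondecreasing with $N_k\asymp k^{p-1}$, $p\ge1$, so that $n_k\asymp k^p$. Then (1.3) can replace the hypothesis $\liminf\beta_n>0$ of [5] exactly when $p\le2$. With a constant stepsize it can do so exactly when $p<3$. In finite dimensions, and for (SFOP), it can do so for every $p$.
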